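# A Short Convergence Proof for the Nonlinear Conjugate Gradient Method for Uncertain Multiobjective Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar, Mahato and Ghosh proposed a nonlinear conjugate gradient method with Armijo steps for the worst-case counterpart of an uncertain multiobjective problem. Their main theorem states that every accumulation point of the iterates is critical. In its full generality this statement is false. We give a convex counterexample that satisfies sufficient descent and obeys both their conjugate descent rule and their Dai–Yuan rule. For their other three rules (Fletcher–Reeves, Polak–Ribière–Polyak and Hestenes–Stiefel), we give a short, self-contained proof for sufficient descent directions. It uses only their standing assumptions on the functions, namely convexity and continuous differentiability. No Lipschitz constant, Zoutendijk condition or bounded level set is needed. For bounded directions, the proof is one paragraph and does not need convexity.

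**2020 Mathematics Subject Classification:** 90C25; 90C29; 90C30.

## 1 Introduction

Many optimization problems have several objectives that depend on unknown data. One way to hedge is to replace each objective by its largest value over the possible scenarios (Ehrgott et al., 2014). The resulting robust counterpart is deterministic but nonsmooth.

For smooth multiobjective problems, Fliege and Svaiter (2000) developed steepest descent, and Lucambio Pérez and Prudente (2018) developed conjugate gradient methods. Kumar, Mahato and Ghosh (2025), cited below as [KMG], carried the latter to the robust counterpart. Their Theorem 4.8 asserts that all accumulation points are critical. Its proof treats the steepest descent direction by the two-case argument of Fliege and Svaiter, and then asserts that the conjugate direction may be substituted. However, that argument needs bounded directions, and conjugate directions can be unbounded.

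The closest later work is by Kumar and Dagar (2026). They use Wolfe steps, Lipschitz estimates and a Zoutendijk condition, and obtain a critical accumulation point when the level set is compact. Burke and Engle (2018) treat Armijo steps along bounded directions for scalar convex-composite problems, also under Lipschitz assumptions. Failures of convergence under Wolfe-type steps are known for conjugate descent (Dai and Yuan, 1996) and for the vector Fletcher–Reeves and Dai–Yuan methods (Lucambio Pérez and Prudente, 2026).

**Theorem 4.8 of [KMG] cannot be proved at its stated strength, because it is false** (Example 4.1). We instead decide it for each of their five parameter rules, under the sufficient descent condition that they assert for all five. It holds for three rules and fails for two. The positive part rests on three observations.

1. A strict Armijo inequality survives small perturbations, so one fixed step works near a limit point. This removes the case distinction, the analysis of rejected steps, the KKT multipliers and the continuity of the subproblem's solution. The underlying principle of locally uniform decrease is classical (Polak, 1971).
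2. In the convex case, the iterates move monotonically along every common recession direction of the objectives (see Rockafellar, 1970, §8, for this notion). Hence the existence of an accumulation point already forces boundedness.
3. For the Polak–Ribière–Polyak rule, a single potential function replaces the summability and block-counting arguments of Gilbert and Nocedal (1992). We keep two of their ideas: short steps give small parameters, and the normalized directions turn slowly.

Our Fletcher–Reeves estimate is a form of the usual recursion; compare Lucambio Pérez and Prudente (2018). We know of no earlier source for the second observation, the potential function or the example. No result of the cited papers is used in our proofs.

Section 2 fixes the notation. Section 3 describes the method, and Subsection 3.4 proves convergence. Section 4 contains the counterexample, and Section 5 concludes.

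## 2 General concepts in uncertain multiobjective optimization

Write $\langle p\rangle=\{1,\dots,p\}$, and let $\|\cdot\|$ be the Euclidean norm. Let $U^F=\{\omega_1,\dots,\omega_p\}$ be the set of scenarios. For $i\in\langle p\rangle$ and $j\in\langle m\rangle$, let $f_{ij}:\mathbb R^n\to\mathbb R$ be the $j$th objective in scenario $\omega_i$, written $h_j(\cdot,\omega_i)$ in [KMG]. The objective-wise worst-case counterpart is

$$OWC_{P(U^F)}:\qquad \min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x)),\qquad F_j(x)=\max_{i\in\langle p\rangle}f_{ij}(x).$$

Throughout, every $f_{ij}$ is continuously differentiable. In [KMG, Section 4] every $f_{ij}$ is also convex; we state this assumption where we use it.

Put $I_j(x)=\{i: f_{ij}(x)=F_j(x)\}$. Only these indices can attain the maximum near $x$, so the directional derivative is

$$F_j'(x;v)=\max_{i\in I_j(x)}\nabla f_{ij}(x)^Tv. \tag{2.1}$$

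**Definition 2.1.** A vector $v$ is a *descent direction* at $x$ if $F_j'(x;v)<0$ for all $j$. A point is *critical* if it has no descent direction.

## 3 Nonlinear conjugate gradient method for $OWC_{P(U^F)}$

Define

$$F_j^*(x,v)=\max_{i\in\langle p\rangle}\{f_{ij}(x)+\nabla f_{ij}(x)^Tv\}-F_j(x),\qquad h(x,v)=\max_{j\in\langle m\rangle}F_j^*(x,v).$$

These functions are continuous in $(x,v)$ and vanish at $v=0$. By (2.1),

$$F_j'(x;v)\le F_j^*(x,v)\le h(x,v). \tag{3.1}$$

### 3.1 The subproblem for the descent direction

The function $v\mapsto h(x,v)+\frac12\|v\|^2$ is strongly convex. Let $s(x)$ be its minimizer and $T(x)\le0$ its minimum. Put

$$\theta(x)=-h(x,s(x))=\tfrac12\|s(x)\|^2-T(x).$$

**Lemma 3.1.**

(i) *The maps $s$ and $\theta$ are bounded on bounded sets.*

(ii) *If $x^*$ is not critical, there is $c>0$ such that $\theta(x)\ge -T(x)\ge c$ for all $x$ near $x^*$.*

*Proof.* (i) For $i\in I_1(x)$, we have $\frac12\|s(x)\|^2\le\theta(x)\le\|\nabla f_{i1}(x)\|\,\|s(x)\|$ by (3.1). The gradients are bounded on bounded sets.

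(ii) Let $d$ be a descent direction at $x^*$, and take $u=td$ with $t>0$ small. Each number $f_{ij}(x^*)-F_j(x^*)+\nabla f_{ij}(x^*)^Tu+\frac12\|u\|^2$ is then negative, whether or not $i\in I_j(x^*)$. So the continuous function $x\mapsto h(x,u)+\frac12\|u\|^2$, which bounds $T$ from above, is negative at $x^*$. ∎

### 3.2 Armijo-type line search

Fix $\beta\in(0,1)$. The Armijo condition for a step $\alpha$ is

$$F_j(x+\alpha v)\le F_j(x)+\alpha\beta F_j^*(x,v)\qquad\text{for all } j\in\langle m\rangle. \tag{3.2}$$

[KMG] also require this inequality with $h$ in place of $F_j^*$, which follows from (3.1) and (3.2).

**Lemma 3.2.** *If $h(x,v)<0$, then (3.2) holds strictly for all small $\alpha>0$.*

*Proof.* By (3.1), $F_j^*(x,v)<0$, and hence $F_j'(x;v)\le F_j^*(x,v)<\beta F_j^*(x,v)$. ∎

**Algorithm 3.1** (nonlinear conjugate gradient method of [KMG]).

*Step 1.* Choose $x^0\in\mathbb R^n$, $\beta\in(0,1)$ and $b\in(0,1]$. Set $k=0$.

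*Step 2.* Compute $s^k=s(x^k)$, $T(x^k)$ and $\theta_k=\theta(x^k)$.

*Step 3.* If $T(x^k)=0$, stop.

*Step 4.* Put $v^0=s^0$ and, for $k\ge1$, $v^k=s^k+\gamma_kv^{k-1}$. Here $\gamma_k\ge0$ is such that the sufficient descent condition holds:

$$h(x^k,v^k)\le -b\,\theta_k. \tag{3.3}$$

*Step 5.* Let $\alpha_k$ be the largest $\alpha\in\{2^{-r}:r=1,2,\dots\}$ satisfying (3.2) at $(x^k,v^k)$.

*Step 6.* Put $x^{k+1}=x^k+\alpha_kv^k$, increase $k$, and return to Step 2.

### 3.3 Justification of Algorithm 3.1

If the algorithm stops, then $x^k$ is critical by Lemma 3.1(ii). Otherwise $\theta_k>0$, the choice $\gamma_k=0$ satisfies (3.3), and $\alpha_k$ exists by Lemma 3.2. The stopping tolerance used in [KMG] can only truncate a run, so we omit it.

The parameters considered in [KMG] are

$$\gamma_k^{FR}=\frac{\theta_k}{\theta_{k-1}},\qquad \gamma_k^{CD}=\frac{\theta_k}{-h(x^{k-1},v^{k-1})},\qquad \gamma_k^{DY}=\frac{\theta_k}{h(x^k,v^{k-1})-h(x^{k-1},v^{k-1})},$$

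$$\gamma_k^{PRP}=\frac{h(x^{k-1},s^k)-h(x^k,s^k)}{\theta_{k-1}},\qquad \gamma_k^{HS}=\frac{h(x^{k-1},s^k)-h(x^k,s^k)}{h(x^k,v^{k-1})-h(x^{k-1},v^{k-1})}.$$

Their Theorems 4.3–4.7 use the following rules.

- **(FR)** $0\le\gamma_k\le\mu\gamma_k^{FR}$, for a fixed $\mu\in[0,1)$.
- **(CD)** $0\le\gamma_k\le\gamma_k^{CD}$.
- **(DY)** $0\le\gamma_k\le\gamma_k^{DY}$.
- **(PRP)** $0\le\gamma_k\le\max\{\gamma_k^{PRP},0\}$.
- **(HS)** $\gamma_k=\max\{\gamma_k^{HS},0\}$, under the hypotheses $h(x^k,s^k)<h(x^{k-1},s^k)$ and $h(x^k,v^{k-1})<h(x^{k-1},v^{k-1})$.

In (FR) and (PRP), [KMG] take the upper endpoint, and in (PRP) they also assume $\gamma_k^{PRP}>0$. We allow the whole interval, so restarts are covered. The hypotheses in (HS) give $\gamma_k^{HS}<0$, so that rule reduces to $v^k=s^k$.

**Remark 3.1.** [KMG] present (3.3) as a consequence of each rule. We have placed it in Step 4 because it is not automatic, and without a check the method may be undefined. For example, let $n=m=p=1$, with $F(x)=\frac32x^2$ for $x\ge0$ and $F(x)=4x^2$ for $x<0$. With $x^0=1$ and $\beta=\frac1{10}$, we get $v^0=-3$, $x^1=-\frac12$, $s^1=4$ and $\gamma_1^{PRP}=\frac{28}9$. The direction $4-\frac{28}3$ points uphill, and no positive step satisfies (3.2). The same happens with $\gamma_1=\mu\gamma_1^{FR}$ for $\mu>\frac34$.

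### 3.4 Convergence analysis

Let $\{x^k\}$ be an infinite sequence generated by Algorithm 3.1, and let $x^*$ be an accumulation point. By (3.1)–(3.3),

$$F_j(x^k)-F_j(x^{k+1})\ge\beta b\,\alpha_k\theta_k>0. \tag{3.4}$$

Hence each $F_j(x^k)$ decreases to $F_j(x^*)$.

The first theorem needs no convexity and no parameter rule. By Lemma 3.1(i), it includes the case $v^k=s^k$, which is the case argued in [KMG].

**Theorem 3.1.** *If $\{v^k\}$ is bounded along a subsequence on which $x^k\to x^*$, then $x^*$ is critical.*

*Proof.* Restrict $k$ to a subsequence on which $(x^k,v^k)\to(x^*,v^*)$, and suppose that $x^*$ is not critical. By Lemma 3.1(ii), $\theta_k\ge c>0$ for large $k$, so $h(x^*,v^*)\le-bc<0$ by (3.3). By Lemma 3.2, some $\alpha=2^{-r}$, $r\ge1$, satisfies (3.2) strictly at $(x^*,v^*)$. By continuity, the same $\alpha$ satisfies (3.2) at $(x^k,v^k)$ for large $k$, so $\alpha_k\ge\alpha$. By (3.4), $F_1(x^k)$ then drops by at least $\beta b\alpha c$ infinitely often, which contradicts its convergence. ∎

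In the convex case, the next lemma identifies the only way in which the method can fail.

**Lemma 3.3.** *Let every $f_{ij}$ be convex.*

(i) *The sequence $\{x^k\}$ is bounded.*

(ii) *If $x^*$ is not critical, then $\inf_k\theta_k>0$ and $\|v^k\|\to\infty$.*

*Proof.* (i) Suppose that $\|x^l\|\to\infty$ and $x^l/\|x^l\|\to e$ along a subsequence. For every $x$, convexity gives

$$\nabla f_{ij}(x)^T(x^l-x)\le f_{ij}(x^l)-f_{ij}(x)\le F_j(x^0)-f_{ij}(x).$$

Dividing by $\|x^l\|$ and passing to the limit, we get $\nabla f_{ij}(x)^Te\le0$. Thus $h(x,s(x)+te)\le h(x,s(x))$ for all $t>0$. The minimality of $s(x)$ forces $\|s(x)+te\|\ge\|s(x)\|$, and so $e^Ts(x)\ge0$.

Since $\gamma_k\ge0$, induction gives $e^Tv^k\ge0$, so $e^Tx^k$ is nondecreasing. It tends to $\infty$ along the subsequence, hence along the whole sequence. This is impossible, because $x^*$ is an accumulation point.

(ii) Choose $z$ with $F_j(z)<F_j(x^*)$ for all $j$. Every accumulation point $\bar x$ has $F(\bar x)=F(x^*)$, so convexity gives

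$$F_j'(\bar x;z-\bar x)\le F_j(z)-F_j(\bar x)<0\qquad\text{for all } j.$$

Thus no accumulation point is critical. Since $\{x^k\}$ is bounded, Lemma 3.1(ii) excludes a subsequence with $\theta_k\to0$, and Theorem 3.1 excludes a bounded subsequence of $\{v^k\}$. ∎

**Theorem 3.2.** *Let every $f_{ij}$ be convex and continuously differentiable. Let $\{x^k\}$ be generated by Algorithm 3.1 with rule (FR), (PRP) or (HS). Then every accumulation point of $\{x^k\}$ is critical.*

*Proof.* Suppose that some accumulation point is not critical. By Lemmas 3.3 and 3.1(i), the sequences $x^k$, $s^k$, $\theta_k$ and $1/\theta_k$ are bounded, while $\|v^k\|\to\infty$. We derive a contradiction for each rule.

*Rule (HS).* Here $v^k=s^k$ is bounded.

*Rule (FR).* We have

$$\frac{\|v^k\|}{\theta_k}\le\frac{\|s^k\|}{\theta_k}+\mu\,\frac{\|v^{k-1}\|}{\theta_{k-1}}.$$

Since $\mu<1$, the sequence $\|v^k\|/\theta_k$ is bounded, and hence so is $\|v^k\|$.

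*Rule (PRP).* Put $d_k=\|x^k-x^{k-1}\|$ and $u^k=v^k/\|v^k\|$. The function $h$ is bounded and uniformly continuous on bounded sets. So there are $M,\rho>0$ such that $\gamma_k\le M$ for all $k$, and $\gamma_k\le\frac14$ whenever $d_k\le\rho$. With $L=M/\rho$, this gives

$$\gamma_k\le\tfrac14+Ld_k.$$

We have $\gamma_kv^{k-1}=v^k-s^k$, with $\gamma_k\ge0$ and $\|s^k\|/\|v^k\|\to0$. Therefore $u^k-u^{k-1}\to0$, and $\|v^k\|\le2\gamma_k\|v^{k-1}\|$ for large $k$. Since $\log y\le y-1$,

$$\log\|v^k\|-\log\|v^{k-1}\|\le2\gamma_k-1\le-\tfrac12+2Ld_k.$$

The step lengths telescope up to a vanishing error, because $\{x^k\}$ is bounded:

$$d_k=(u^{k-1})^T(x^k-x^{k-1})=(u^k)^Tx^k-(u^{k-1})^Tx^{k-1}+o(1).$$

Hence the potential

$$\Phi_k=\log\|v^k\|-2L\,(u^k)^Tx^k$$

satisfies $\Phi_k-\Phi_{k-1}\le-\frac12+o(1)$, so it is eventually decreasing. But $\Phi_k\to\infty$, since $\|v^k\|\to\infty$ and $(u^k)^Tx^k$ is bounded. ∎

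**Remark 3.2.** Any rule, including (CD) and (DY), can be repaired by one further restart test. Fix $R>0$, and reset $\gamma_k=0$ whenever (3.3) fails or $\|v^k\|>R\|s^k\|$. Lemma 3.1(i) and Theorem 3.1 then show that every accumulation point is critical, even without convexity.

## 4 A counterexample

The following example shows that (CD) and (DY) cannot be added to Theorem 3.2, and that boundedness cannot be dropped from Theorem 3.1.

**Example 4.1** (convex problem). Let $n=m=p=2$, and consider the convex, continuously differentiable functions

$$f_{11}=3x_1^2+6x_1-4x_2,\qquad f_{21}=3x_1-2x_2-8,$$

$$f_{12}=f_{22}=\tfrac12\big(\max\{3x_2-2x_1,0\}\big)^2-3x_2.$$

Take $x^0=(-2,-1)$, any $\beta\in(0,\frac14]$, $b=\frac29$, and $\gamma_k=2$ for all $k\ge1$. Writing $t=2^{-k}$, we claim that Algorithm 3.1 produces

$$x^k=(-2t,\;2t^2-3t),\qquad v^k=\Big(\frac2t,\;\frac3t-3\Big),\qquad \alpha_k=\frac{t^2}2. \tag{4.1}$$

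These formulas satisfy $x^{k+1}=x^k+\alpha_kv^k$, $v^0=(2,0)$ and $v^k=(0,3)+2v^{k-1}$. It remains to check the subproblem, the parameters and the steps.

*The subproblem.* We have $F_1(x^k)=f_{11}(x^k)=4t^2$ and $f_{21}(x^k)=-4t^2-8$. At $x^k$, the quantity $3x_2-2x_1=6t^2-5t$ equals $1$ for $k=0$ and is negative for $k\ge1$. Hence $F_1^*(x^k,\cdot)=\max\{A,B\}$ and $F_2^*(x^k,\cdot)=C$, where

$$A(v)=(6-12t)v_1-4v_2,\qquad B(v)=3v_1-2v_2-8-8t^2,\qquad C(v)=\begin{cases}-2v_1,&k=0,\\-3v_2,&k\ge1.\end{cases}$$

Substitution gives the following values.

| $k$ | $v$ | $A(v)$ | $B(v)$ | $C(v)$ | $h(x^k,v)$ |
|---|---|---|---|---|---|
| $0$ | $(2,0)$ | $-12$ | $-10$ | $-4$ | $-4$ |
| $\ge1$ | $(0,3)$ | $-12$ | $-14-8t^2$ | $-9$ | $-9$ |
| $\ge1$ | $v^k$ | $-12$ | $-2-8t^2$ | $9-9/t$ | $-2-8t^2$ |
| $\ge1$ | $v^{k-1}$ | $0$ | $-2-8t^2$ | $9-9/(2t)$ | $0$ |

In the first two rows, $v$ minimizes $C+\frac12\|\cdot\|^2$ and $h(x^k,v)=C(v)$. Since $h(x^k,\cdot)\ge C$, this $v$ solves the subproblem. Thus $s^0=(2,0)$ and $\theta_0=4$, while $s^k=(0,3)$ and $\theta_k=9$ for $k\ge1$.

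*The parameters.* The table gives $-4\le h(x^k,v^k)<-2$ for all $k$, so (3.3) holds with $b=\frac29$. Since $h(x^k,v^{k-1})=0$,

$$\gamma_k^{DY}=\gamma_k^{CD}\ge\tfrac94>\gamma_k.$$

Both (CD) and (DY) therefore hold. So do both general conditions of [KMG, Lemma 4.2], which allow every $\gamma_k\ge0$ when $h(x^k,v^{k-1})\le0$.

*The steps.* Every trial step larger than $t^2/2=2^{-(2k+1)}$ satisfies $\alpha\ge t^2$. It is rejected, because

$$f_{11}(x^k+\alpha v^k)-F_1(x^k)=12\alpha\,(\alpha/t^2-1)\ge0.$$

The step $\alpha=t^2/2$ is accepted:

- $F_1$ decreases by $3t^2=6\alpha$, which exceeds the required $\alpha\beta(2+8t^2)$.
- For $k\ge1$, $F_2$ changes by $\alpha C(v^k)\le\alpha\beta C(v^k)$.
- For $k=0$, $F_2$ decreases from $\frac72$ to $3$, and the required decrease is $2\beta\le\frac12$.

This proves (4.1). Hence $x^k\to(0,0)$, where the active gradients are $(6,-4)$ and $(0,-3)$. The vector $(0,1)$ is a descent direction there, so **the limit is not critical**. Moreover, $|T(x^k)|\ge2$ and $\|s^k\|\ge2$ for all $k$, so a small stopping tolerance never ends the run.

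**Remark 4.1.** Compact level sets would not help. Adding $(\max\{\|x\|^2-9,0\})^2$ to every $f_{ij}$ makes them compact. This changes nothing near the iterates or their limit, and rejected steps remain rejected.

## 5 Conclusion

The convergence theorem of [KMG] is false as stated. Under their convexity assumption and the sufficient descent condition, it holds for the rules (FR), (PRP) and (HS), and it fails for (CD) and (DY). The proof reduces to one fixed Armijo step near a limit point, together with a short argument that $\|v^k\|$ cannot tend to infinity. A restart test restores the theorem for every rule, with or without convexity.

We have not settled the exact choices $\gamma_k=\gamma_k^{CD}$ and $\gamma_k=\gamma_k^{DY}$, or the Hestenes–Stiefel parameter without the hypotheses of [KMG]. We also make no claim about (FR) and (PRP) without convexity, or with (3.3) weakened to plain descent.

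## References

Burke, J. V. and Engle, A. (2018). Line search and trust-region methods for convex-composite optimization. arXiv:1806.05218.

Dai, Y.-H. and Yuan, Y. (1996). Convergence properties of the conjugate descent method. *Advances in Mathematics (China)*, 25, 552–562.

Ehrgott, M., Ide, J. and Schöbel, A. (2014). Minmax robustness for multi-objective optimization problems. *European Journal of Operational Research*, 239, 17–31.

Fliege, J. and Svaiter, B. F. (2000). Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research*, 51, 479–494.

Gilbert, J. C. and Nocedal, J. (1992). Global convergence properties of conjugate gradient methods for optimization. *SIAM Journal on Optimization*, 2, 21–42.

Kumar, S. and Dagar, P. (2026). Wolfe-type non-linear conjugate gradient methods for robust multiobjective optimization. arXiv:2612.08675.

[KMG] Kumar, S., Mahato, N. K. and Ghosh, D. (2025). Solution of uncertain multiobjective optimization problems by using nonlinear conjugate gradient method. arXiv:2503.00311.

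Lucambio Pérez, L. R. and Prudente, L. F. (2018). Nonlinear conjugate gradient methods for vector optimization. *SIAM Journal on Optimization*, 28, 2690–2720.

Lucambio Pérez, L. R. and Prudente, L. F. (2026). On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization. arXiv:2611.37617.

Polak, E. (1971). *Computational Methods in Optimization: A Unified Approach*. Academic Press.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.
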